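# APPROXIMATE FUNCTIONAL EQUIVALENCE IN MIXTURE-OF-EXPERTS: DIMENSION-FREE STABILITY OF GATES AND EXPERTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A nondegenerate Mixture-of-Experts (MoE) layer with ReLU experts is determined by its function, up to permuting the experts and translating the gates. Trained layers, however, agree only approximately, and exact theorems say nothing about them. We prove an approximate version. Consider two layers with dense or Top-$K$ softmax gating, $K\ge2$, on standard Gaussian tokens in $\mathbb R^D$. In each layer, assume that the experts have bounded norm, are pairwise separated and have gradients of size at most $L$. Assume also that the gates are bounded and quantitatively independent in groups of $K$. The experts may have any architecture, and their number $n$ may be exponential in $D/K^2$. Suppose the outputs differ by $\varepsilon$ per coordinate in root mean square. Then, after one matching of the experts and one translation, the gates and expert functions used on a token differ on average by at most
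$$\mathrm{poly}(K,\log n)\cdot(\varepsilon+L/\sqrt D)^{1-o(1)}.$$
The implied constants do not depend on $D$. The exponent $1$ cannot be raised and the term $L/\sqrt D$ cannot be removed. A converse holds with a square root. For such layers with balanced loads, every invariant metanetwork that is Lipschitz in the gates and expert functions is therefore stable under approximate functional equivalence.

## 1 INTRODUCTION

Different weights of a neural network can compute the same function. Describing this *functional equivalence* is a classical problem (Hecht-Nielsen, 1990; Fefferman & Markel, 1993). Its solution tells us which symmetries should be respected by a metanetwork, that is, a network whose input is the weights of another network (Navon et al., 2023).

For MoE layers, the exact problem is treated in *Equivariant Metanetworks for Mixture-of-Experts Weights*, cited here as [EM], and by Tran et al. (2025). Two nondegenerate layers with ReLU experts and the same function differ by a permutation of the experts and a common translation of the gates. In the sparse case, experts are compared where they are selected. The proofs continue a locally affine piece of each expert analytically, and give no information once the two functions differ at all.

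Applications need the approximate statement. Metanetworks and expert-matching algorithms receive models with similar functions, and rely on their weights being similar modulo the group. For ordinary networks this implication can fail (Petersen et al., 2021), although it can be restored for shallow ReLU networks in a stronger norm (Berner et al., 2019). For MoE there are two further obstacles. A flexible expert can absorb a change in the gate. Also, a Top-$K$ router has up to $\binom nK$ regions, so estimates proved region by region can lose a factor exponential in $K$ and need not yield a single matching.

The closest quantitative results are statistical. Nguyen, Ho & Rinaldo (2023; 2024) prove inverse bounds for parametric experts, with constants that are not explicit in the dimension or the number of experts. Nguyen, Le, Rinaldo & Ho (2026) recover analytic expert functions from the conditional density of a Gaussian mixture of fixed architecture. Their Top-$K$ bound has a factor $\Delta^{-(2K-2)}$ in the separation $\Delta$, and its matching may change between routing regions. Their hypotheses differ from ours. We observe only the averaged output of the layer, allow nonparametric experts, and obtain one global matching with explicit dependence on $D$, $n$ and $K$. In exchange, we assume Gaussian tokens and independent gates.

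**Contributions.** The results concern a single layer with Gaussian tokens.

1. Section 2 gives quantitative versions of the nondegeneracy assumptions of [EM] and defines a discrepancy between group orbits.
2. Section 3 shows that, for two layers satisfying these assumptions with $K\ge2$, close functions imply close orbits, and conversely. It also shows which parts of the bound are necessary. For $K=1$ we recover the experts and the routing decisions, but not the gating weights.
3. Section 4 deduces the stability of Lipschitz invariant metanetworks on load-balanced layers.

The proof has three parts. Concentration of measure replaces each expert by a constant vector in a Hilbert space. A three-point identity then identifies gates and experts from polynomially many nearby inputs. Finally, a Poincaré inequality joins these local conclusions. Combining concentration with a net is familiar from Bubeck & Sellke (2021). Gaussian estimates over routing regions appear in the approximation lower bounds of Boix-Adserà (2025). Joining local tests by expansion is a standard pattern in property testing. Longer proofs are in the Appendix.

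## 2 WEIGHT SPACE OF MIXTURE-OF-EXPERTS AND ITS ORBITS

### 2.1 Background on Mixture-of-Experts

Throughout, $x$ is a standard Gaussian vector in $\mathbb R^D$ with density $\varphi$, and $C$ denotes absolute constants. Let $\mathcal H$ be the Hilbert space of maps $g:\mathbb R^D\to\mathbb R^D$ with norm
$$\|g\|^2=\tfrac1D\,\mathbb E|g(x)|^2 .$$
Thus a map whose coordinates have size one has norm one.

A layer $\theta$ consists of integers $1\le K\le n$, gates $(w_i,b_i)\in\mathbb R^D\times\mathbb R$ and experts $E_i\in\mathcal H$, for $i\in[n]$. Its scores are $s_i(x)=\langle w_i,x\rangle+b_i$. Let $T(x)$ be the set of the $K$ largest scores, with ties broken by index. The layer computes
$$f(x)=\sum_i p_i(x)E_i(x),\qquad p_i(x)=\mathbf 1_{\{i\in T(x)\}}\frac{e^{s_i(x)}}{\sum_{k\in T(x)}e^{s_k(x)}} .$$
Dense gating is the case $K=n$. Hats denote the objects of a second layer $\hat\theta$. We write $\kappa=\max(K,\hat K)$ and $N=\max(n,\hat n)$.

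### 2.2 Regular Weights

**Definition 2.1.** Let $\Lambda\ge2$ and $L\ge0$. A layer with $K\ge2$ is *$(\Lambda,L)$-regular* if it satisfies four assumptions.

1. $\|E_i\|\le\Lambda$, and $\|E_i-E_k\|\ge1/\Lambda$ for $i\ne k$.
2. Each $E_i$ is locally Lipschitz, and $(\mathbb E\|\nabla E_i(x)\|_{\rm op}^q)^{1/q}\le L\sqrt q$ for all $q\ge2$.
3. $|w_i|\le\Lambda$ and $|b_i|\le\Lambda$.
4. For every $K$-element set $S\subseteq[n]$ and every $i\in S$, there are $u_{S,i}\in\mathbb R^D$ with $|u_{S,i}|\le\Lambda$ and $t_{S,i}\in\mathbb R$ such that
$$\langle w_k,u_{S,i}\rangle-t_{S,i}=\mathbf 1_{\{k=i\}}\quad(k\in S),\qquad \sum_{i\in S}|\langle w_k,u_{S,i}\rangle-t_{S,i}|\le\tfrac12\quad(k\notin S).$$

*Remark 2.2.* Assumption 1 quantifies the distinctness of the experts. Assumption 2 holds for all $L$-Lipschitz experts, of any depth and width. It also holds for bias-free SwiGLU experts of width $D_e$ whose matrices have bounded operator norm, with $L=O(\sqrt{\log 2D_e})$. Indeed, their Jacobian is at most a constant times the largest pre-activation.

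Assumption 4 is an affine form of the exact recovery condition of Tropp (2004). It holds for some $\Lambda$ whenever the gates are affinely independent, which is the hypothesis of the sparse theorem in [EM]. It also holds with $\Lambda=2$ for unit gates with $|\langle w_i,w_k\rangle|\le1/(3K)$. To see this, take the basis dual to $(w_i)_{i\in S}$; the inverse Gram matrix has $\ell^1$ operator norm at most $3/2$. Random unit gates meet this bound with high probability when $D\ge CK^2\log n$. Hence $n$ may be far larger than $D$.

### 2.3 Group Action and Orbit Discrepancy

The group $\mathcal G(n)=\mathbb R^D\times\mathbb R\times \mathrm S_n$ of [EM] translates all gates and permutes the indices. It preserves $f$ almost everywhere when the gates are distinct.

A *matching* $\tau$ is a bijection from a subset of $[n]$ to a subset of $[\hat n]$. Given $\tau$ and $\gamma=(\gamma_w,\gamma_b)$, assign to each matched pair the cost
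$$d_i=\hat d_{\tau(i)}=\min\big\{1,\ |\hat w_{\tau(i)}-w_i-\gamma_w|+|\hat b_{\tau(i)}-b_i-\gamma_b|+\|\hat E_{\tau(i)}-E_i\|\big\}.$$
Unmatched experts cost $1$. If $K=\hat K$, define
$$\operatorname{dist}(\theta,\hat\theta)=\inf_{\tau,\gamma}\ \mathbb E\Big[\max_{i\in T(x)}d_i+\max_{j\in\hat T(x)}\hat d_j\Big].$$
If $K\neq\hat K$, set $\operatorname{dist}=2$. The same $\tau$ and $\gamma$ must serve all tokens, and experts are compared on the whole input space. In a regular layer, every expert is selected with positive probability. So for regular layers, $\operatorname{dist}$ vanishes exactly on orbits, with experts regarded as functions.

## 3 APPROXIMATE FUNCTIONAL EQUIVALENCE IN MIXTURE-OF-EXPERTS

### 3.1 From Functions to Weights

**Theorem 3.1** (Stability). *There is an absolute constant $A$ with the following property. Let $\theta,\hat\theta$ be $(\Lambda,L)$-regular, with $2\le K\le n$ and $2\le\hat K\le\hat n$. If $0<\eta\le\frac12$ and*
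$$\|f-\hat f\|+\frac L{\sqrt D}\le\eta,$$
*then*
$$\operatorname{dist}(\theta,\hat\theta)\le\big(\Lambda\kappa\log(N/\eta)\big)^{A}\,\exp\big(A\Lambda\sqrt{\log(\kappa/\eta)}\big)\,\eta .$$

The proof occupies Appendices A–C.

*Remark 3.2.* For every $\nu\in(0,1)$, the bound is at most $C_{\Lambda,\nu}(\kappa\log N)^{A+1}\eta^{1-\nu}$. It is polylogarithmic in the number of experts for fixed $\kappa$, and polynomial for dense gating. No load balancing is assumed. When the bound is below $2$, it also forces $K=\hat K$.

High dimension helps for the following reason. A unit step along a gating direction can move the output by order $\sqrt D$ through the gate, but only by order $L$ through the experts.

### 3.2 From Weights to Functions

**Theorem 3.3** (Converse). *Let $\theta,\hat\theta$ be $(\Lambda,L)$-regular. If $0<\eta\le\frac12$ and $\sqrt{\operatorname{dist}(\theta,\hat\theta)}+L/\sqrt D\le\eta$, then*
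$$\|f-\hat f\|\le\big(\Lambda\kappa\log(N/\eta)\big)^A\eta$$
*for an absolute constant $A$.*

Appendix D contains the proof. The square root comes from the jumps of the Top-$K$ map.

### 3.3 Remarks on the Assumptions

**Proposition 3.4.**

(a) *For $0<L\le\sqrt D$, there are two $(2,L)$-regular layers with $f=\hat f$ and $\operatorname{dist}\ge L/\sqrt D$.*

(b) *For $0<\varepsilon\le\frac12$, there are two $(2,0)$-regular layers with $\|f-\hat f\|=\varepsilon$ and $\operatorname{dist}\ge\varepsilon$.*

(c) *Let $D>n\ge2$ and $t_1,\dots,t_n\in[0,1]$. There are two dense layers with gates $w_i=t_ie_1$ that satisfy Assumptions 1–3 with $\Lambda=2$ and $L=0$, such that $\|f-\hat f\|\le(C/n)^{(n-1)/2}$ and $\operatorname{dist}\ge n^{-1/2}$.*

The examples are given in Appendix E. Parts (a) and (b) show that, for fixed $\Lambda,\kappa,N$, Theorem 3.1 is optimal up to the factor $\eta^{-o(1)}$. Part (a) also shows that exact identifiability is false for general experts. For this reason Theorem 3.1 complements the exact ReLU theorems and does not contain them. Part (c) applies when the differences $t_i-t_k$ are pairwise distinct and polynomially separated. Hence the condition that suffices for exact dense identifiability in [EM] cannot replace Assumption 4.

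**The case of $K=1$.** Here the scale of the gates is not identifiable. The routing decisions are stable, with no assumption on the routers.

**Proposition 3.5.** *Let two layers select single experts $\iota(x)$ and $\hat\iota(x)$ by arbitrary measurable rules. Suppose their experts satisfy Assumptions 1 and 2, and let $\eta$ be as in Theorem 3.1. Put $B=C\Lambda\eta\log(N/\eta)$. Then $\mathbb E\|E_{\iota(x)}-\hat E_{\hat\iota(x)}\|^2\le B^2$. Moreover, there is a matching $\tau$ such that $\hat\iota(x)=\tau(\iota(x))$ with probability at least $1-4\Lambda^2B^2$.*

*Proof.* The first claim is Lemma A.1. Match $i$ with $j$ when $\|E_i-\hat E_j\|<1/(2\Lambda)$. This is a matching by Assumption 1, and Markov's inequality gives the second claim. ∎

## 4 CONSEQUENCES FOR EQUIVARIANT METANETWORKS

Invariance under $\mathcal G(n)$ gives equal outputs on equal orbits. Theorem 3.1 turns this into close outputs on close functions. For layers with the same $n$ and $K$, put
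$$\mathrm d(\theta,\theta')=\frac1n\sum_i\big(|w_i-w_i'|+|b_i-b_i'|+\|E_i-E_i'\|\big).$$

**Corollary 4.1.** *In Theorem 3.1, suppose also that $n=\hat n$, $K=\hat K$, and $\mathbb P(i\in T(x))\ge K/(\Lambda n)$ for all $i$. Let $B$ be the bound of that theorem. Then $\inf_{g\in\mathcal G(n)}\mathrm d(g\theta,\hat\theta)\le10\Lambda^2B$. Hence every $\mathcal G(n)$-invariant map $I$ that is $1$-Lipschitz for $\mathrm d$ satisfies $|I(\theta)-I(\hat\theta)|\le10\Lambda^2B$.*

*Proof.* Fix $\tau$ and $\gamma$. We may assume $|\gamma_w|,|\gamma_b|\le2\Lambda$, since projecting onto these balls increases no $d_i$. Extend $\tau$ to a permutation. Each summand of $\mathrm d$ is then at most $10\Lambda d_i$. Finally,
$$\frac1n\sum_id_i\le\frac\Lambda K\,\mathbb E\sum_{i\in T(x)}d_i\le\Lambda\,\mathbb E\max_{i\in T(x)}d_i .$$
Take the infimum over $\tau$ and $\gamma$. ∎

The corollary covers, for example, the pooled features $\frac1n\sum_i\psi(w_i-\bar w,b_i-\bar b,E_i)$, where $\psi$ is Lipschitz and bars denote means. A metanetwork that reads the raw weights inside an expert would also need stability of that expert's own parameterization.

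## 5 CONCLUSION

For regular MoE layers on Gaussian tokens, approximate functional equivalence is approximate equivalence under permutation and translation. The constants are independent of the dimension and of the expert architecture. Several limitations remain. Both layers must be regular, and the exponent $A$ is not optimized. The gating weights for $K=1$ and stacks of layers are not treated. Real activations are also not Gaussian, which can matter for MoE approximation (Boix-Adserà, 2025).

## REFERENCES

[EM] Anonymous. Equivariant metanetworks for Mixture-of-Experts weights. Manuscript.

J. Berner, D. Elbrächter, P. Grohs. How degenerate is the parametrization of neural networks with the ReLU activation function? NeurIPS, 2019.

E. Boix-Adserà. Secret mixtures of experts inside your LLM. arXiv:2512.18452, 2025.

S. Bubeck, M. Sellke. A universal law of robustness via isoperimetry. NeurIPS, 2021.

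C. Fefferman, S. Markel. Recovering a feed-forward net from its output. NeurIPS, 1993.

R. Hecht-Nielsen. On the algebraic structure of feedforward network weight spaces. *Advanced Neural Computers*, 1990.

M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

A. Navon et al. Equivariant architectures for learning in deep weight spaces. ICML, 2023.

H. Nguyen, N. Ho, A. Rinaldo. On least square estimation in softmax gating mixture of experts. arXiv:2402.02952, 2024.

H. Nguyen, D. Le, A. Rinaldo, N. Ho. When does sparse routing help? The geometry of expert separation in mixture of experts. arXiv:2611.01602, 2026.

H. Nguyen, T. Nguyen, N. Ho. Demystifying softmax gating function in Gaussian mixture of experts. arXiv:2305.03288, 2023. (This is the 2023 paper cited in Section 1.)

P. Petersen, M. Raslan, F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Found. Comput. Math.*, 2021.

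G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Math. 1206, 1986.

V.-H. Tran, V.-H. Trinh, K. V. Bui, T. M. Nguyen. On linear mode connectivity of Mixture-of-Experts architectures. NeurIPS, 2025. arXiv:2509.11348.

J. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory*, 2004.

# Appendix

## A GAUSSIAN ESTIMATES

We use three standard facts (Pisier, 1986; Ledoux, 2001). Here $\|\cdot\|_q$ is the Gaussian $L^q$ norm.

**(G1)** If $X$ is $\Lambda$-Lipschitz, then $\mathbb P(\pm(X-\mathbb EX)\ge\Lambda t)\le e^{-t^2/2}$.

**(G2)** If $X$ is locally Lipschitz and $q\ge2$, then $\|X-\mathbb EX\|_q\le\frac\pi2\sqrt q\,\|\nabla X\|_q$.

**(G3)** If $X$ is constant on the cells of a finite polyhedral partition, then
$$\mathbb E|X-\mathbb EX|\le C\sum_\Gamma|\text{jump of }X\text{ across }\Gamma|\int_\Gamma\varphi,$$
where $\Gamma$ runs over the facets. This is the Gaussian $L^1$ Poincaré inequality. It extends to vector-valued $X$ with the same constant: apply it to $\langle X,\xi\rangle$ and average over a standard Gaussian $\xi$.

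### A.1 Freezing the Experts

Define maps from $\mathbb R^D$ to $\mathcal H$ by
$$F(x)=\sum_ip_i(x)E_i,\qquad \hat F(x)=\sum_j\hat p_j(x)\hat E_j .$$
The token enters $F$ only through the gate. Thus $F$ is an MoE with constant experts in $\mathcal H$. Put $\varepsilon_0=(\mathbb E\|F(x)-\hat F(x)\|^2)^{1/2}$.

**Lemma A.1.** *Let all experts have norm at most $\Lambda$ and satisfy Assumption 2. Let $p(x),\hat p(x)$ be any measurable probability vectors with at most $\kappa$ nonzero entries. If $0<\eta\le\frac12$ and $L/\sqrt D\le\eta$, then*
$$\big|\varepsilon_0-\|f-\hat f\|\big|\le C\Lambda\kappa\,\eta\log(N/\eta).$$

*Proof.* For a fixed pair $a=(p,\hat p)$ of such probability vectors, let
$$X_a(x)=\tfrac1{\sqrt D}\Big|\sum_ip_iE_i(x)-\sum_j\hat p_j\hat E_j(x)\Big|,\qquad m_a=\|X_a\|_2 .$$
Assumption 2 gives $\|\nabla X_a\|_q\le2\eta\sqrt q$. Also $|m_a-\mathbb EX_a|\le\|X_a-\mathbb EX_a\|_2$. So (G2) gives $\|X_a-m_a\|_q\le2\pi\eta q$.

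Set $q=2\kappa\log(5N/\eta)$. The pairs $a$ have an $\ell^1$-net of mesh $\eta$ with at most $e^q$ points. A maximum of $e^q$ random variables has $L^q$ norm at most $e$ times the largest of their $L^q$ norms. Hence the maximum of $|X_a-m_a|$ over the net has $L^2$ norm at most $C\eta q$.

Let $Y(x)$ be the maximum of $|E(x)|/\sqrt D$ over all experts $E$ of both layers. The same argument gives $\|Y\|_2\le C(\Lambda+\eta q)$. Moving $a$ by $\eta$ in $\ell^1$ changes $X_a$ by at most $\eta Y$, and $m_a$ by at most $\eta\Lambda$. Therefore
$$\big\|\sup_a|X_a-m_a|\big\|_2\le C\Lambda q\eta .$$
At $a=(p(x),\hat p(x))$ we have $X_a(x)=|f(x)-\hat f(x)|/\sqrt D$ and $m_a=\|F(x)-\hat F(x)\|$. The triangle inequality in $L^2$ finishes the proof. ∎

### A.2 The Selected Scores Are Close

The *spread* at $x$ is the largest score minus the $K$-th largest.

**Lemma A.2.** *In a regular layer, for $0<\eta\le\frac12$, the spread is at most $C\Lambda\sqrt{\log(K/\eta)}$ with probability at least $1-\eta$.*

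*Proof.* For $J\subseteq[n]$, let $M_J=\max_{i\in J}s_i$ and $\mu_J=\mathbb EM_J$. Write $\mu=\mu_{[n]}$ and $t_0=\sqrt{2\log(10K)}$. Let $\iota(x)$ be the index of the largest score. If $\mathbb P(\iota\in J)\ge1/(4K)$, then by (G1) some $x$ satisfies
$$\mu-\Lambda t_0\le M_{[n]}(x)=M_J(x)\le\mu_J+\Lambda t_0 .$$
So $\mu_J\ge\mu-2\Lambda t_0$.

We claim that there are $K$ disjoint sets $J$ with $\mu_J\ge\mu-2\Lambda(1+t_0)$. If some singleton has $\mathbb P(\iota=i)\ge1/(4K)$, then $\mu\le\Lambda+2\Lambda t_0$, and any $K$ singletons will do. Otherwise, greedily form $K$ disjoint sets with $\mathbb P(\iota\in J)\in[\frac1{4K},\frac1{2K}]$.

The $K$-th largest score is at least the smallest of these $K$ maxima. By (G1), the spread exceeds $2\Lambda(1+t_0+t)$ with probability at most $(K+1)e^{-t^2/2}$. ∎

## B A LOCAL TEST FOR FUNCTIONAL EQUIVALENCE

Fix two regular layers and a number $Q\ge\max(10,\Lambda,\kappa)$. Write $X\lesssim Y$, or $X=O(Y)$, if $|X|\le Q^CY$ for an absolute $C$. Put $h=Q^{-12}$ and $z=e^h$.

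Fix a $K$-set $S\subseteq[n]$ and a $\hat K$-set $\hat S\subseteq[\hat n]$. Abbreviate $u_i=u_{S,i}$ and $\hat u_j=\hat u_{\hat S,j}$. For positive vectors $c$ indexed by $S$, let
$$M(c)=\frac{\sum_ic_iE_i}{\sum_ic_i},\qquad F_S(x)=M\big((e^{s_i(x)})_{i\in S}\big).$$
Define $\hat M$ and $\hat F_{\hat S}$ likewise. Up to a common factor, moving $x$ by $tu_i$ multiplies $c_i$ by $e^t$ and fixes the other coordinates.

For distinct $i,k\in S$ and distinct $j,l\in\hat S$, consider
$$g=(\hat w_j-\hat w_l)-(w_i-w_k),\qquad g^\perp=g-\sum_{m\in S}\langle w_m,g\rangle u_m. \tag{1}$$
Let $\mathcal U(S,\hat S)$ consist of all $u_i$, all $\hat u_j$, and the unit vectors along all nonzero $g$ and $g^\perp$. The *test displacements* are
$$\Xi(S,\hat S)=\{h(m_1v_1+m_2v_2+m_3v_3):\ v_r\in\mathcal U(S,\hat S),\ m_r\in\{0,1,2,3\}\}.$$
There are $O(1)$ of them, and each has length at most $9hQ$.

### B.1 Auxiliary Results

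Given a vector $c$ and two distinct indices $j,l$, the *$(j,l)$-grid at $c$* consists of the 16 vectors obtained by multiplying $c_j$ by $z^m$ and $c_l$ by $z^{m'}$, with $0\le m,m'\le3$. Products of vectors are taken coordinatewise.

**Lemma B.1.** *Let $P$ be a homogeneous polynomial of degree at most $3$ with values in a normed space, and let $c_j,c_l\ge Q^{-3}$. Then the coefficient of any monomial involving only $c_j$ and $c_l$ has norm $\lesssim\max\|P\|$, where the maximum is over the $(j,l)$-grid at $c$.*

*Proof.* Freeze the other variables. By homogeneity, they do not contribute to the terms of top degree in $(c_j,c_l)$. Apply Lagrange interpolation in each of the two multipliers. The nodes $1,z,z^2,z^3$ lie in $[1,2]$ and are $h$-separated, so interpolation loses a factor $Ch^{-6}$. Dividing by the value of the monomial at $c$ loses at most $Q^9$. ∎

**Lemma B.2** (Two-point test). *Let $c$ be a probability vector on $S$ with entries at least $Q^{-3}$. Let $\zeta$ be a positive vector with $\sum_i\zeta_ic_i\le2$. Then, for $i\neq k$,*
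$$|\zeta_i-\zeta_k|\lesssim\max_{c'}\|M(\zeta c')-M(c')\|,$$
*where $c'$ runs over the $(i,k)$-grid at $c$. The same holds for $\hat M$.*

*Proof.* Expanding gives
$$\Big(\sum_i c_i\Big)\Big(\sum_i\zeta_ic_i\Big)\big(M(\zeta c)-M(c)\big)=\sum_{i<k}c_ic_k(\zeta_i-\zeta_k)(E_i-E_k). \tag{2}$$
On the grid, the two scalar factors are bounded. Apply Lemma B.1 to the coefficient of $c_ic_k$, and use $\|E_i-E_k\|\ge1/Q$. ∎

### B.2 Local Identification

**Proposition B.3.** *There is an absolute $C_0$ with the following property. Let $y$ be a point at which all softmax weights over $S$ and over $\hat S$ are at least $Q^{-3}$. Suppose that $|\langle y,v\rangle|\le2Q^2$ for all $v\in\mathcal U(S,\hat S)$, and that*
$$\chi:=\max_{\xi\in\Xi(S,\hat S)}\|F_S(y+\xi)-\hat F_{\hat S}(y+\xi)\|\le Q^{-C_0}.$$
*Then there is a bijection $\tau:S\to\hat S$ such that, with $\delta_i=(\hat w_{\tau(i)}-w_i,\ \hat b_{\tau(i)}-b_i)$,*
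$$\|\hat E_{\tau(i)}-E_i\|\lesssim\chi,\qquad|\delta_i-\delta_k|\lesssim\chi\qquad(i,k\in S).$$

*Proof.* We first match the experts, then the gating vectors, then the biases. The implied constants do not depend on $C_0$, which is chosen last. In Steps 1–3, fix $i\in S$ and put $\zeta_l=\exp(h\langle\hat w_l,u_i\rangle)\in[\frac12,2]$ for $l\in\hat S$.

**Step 1. A three-point identity.** For $a,b\in\mathcal H$, let $a\circ b=\frac12(a\otimes b+b\otimes a)$. In the Hilbert tensor norm,
$$\|a\|\|b\|/\sqrt2\le\|a\circ b\|\le\|a\|\|b\| .$$
Take any point $y'$, let $p$ be the weight of expert $i$ there, and put $V_m=F_S(y'+mhu_i)-E_i$. Then $V_m=V_0/\rho_m$, where $\rho_m=1-p+pz^m$. Since $\rho_2-(1+z)\rho_1+z\rho_0=0$, we obtain
$$V_0\circ V_1-(1+z)\,V_0\circ V_2+z\,V_1\circ V_2=0. \tag{3}$$

Now let $c$ be proportional to the weights of the second layer at $y'$, and put $r_l=\hat E_l-E_i$. Then
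$$\hat F_{\hat S}(y'+mhu_i)-E_i=\frac{Y_m}{Z_m},\qquad Y_m=\sum_lc_l\zeta_l^mr_l,\qquad Z_m=\sum_lc_l\zeta_l^m .$$
Substituting these values into the left side of (3) and clearing denominators gives the homogeneous cubic
$$P(c)=Z_2\,Y_0\circ Y_1-(1+z)Z_1\,Y_0\circ Y_2+zZ_0\,Y_1\circ Y_2 .$$
Fix $j\ne l$ in $\hat S$, and let $y'=y+h(m\hat u_j+m'\hat u_l)$ with $0\le m,m'\le3$. Then $c$ runs over the $(j,l)$-grid at the weight vector of the second layer at $y$. All points used are test points, so (3) gives $\|P\|\lesssim\chi$ on this grid.

We compute the coefficient of $c_j^2c_l$. Taking $c_l$ from a factor $Z$ contributes $r_j\circ r_j$ times
$$\zeta_j\zeta_l^2-(1+z)\zeta_j^2\zeta_l+z\zeta_j^3=\zeta_j(\zeta_l-\zeta_j)(\zeta_l-z\zeta_j).$$
Taking $c_l$ from a factor $Y$ contributes $r_j\circ r_l$ times
$$(\zeta_j^3+\zeta_j^2\zeta_l)-(1+z)(\zeta_j^3+\zeta_j\zeta_l^2)+z(\zeta_j^2\zeta_l+\zeta_j\zeta_l^2),$$
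which is the negative of the previous scalar. So the coefficient equals
$$\zeta_j(\zeta_l-\zeta_j)(\zeta_l-z\zeta_j)\;(\hat E_j-E_i)\circ(\hat E_j-\hat E_l).$$
Lemma B.1 and Assumption 1 now give
$$|\zeta_l-\zeta_j|\;|\zeta_l-z\zeta_j|\;\|\hat E_j-E_i\|\lesssim\chi\qquad(j\ne l). \tag{4}$$

**Step 2. The vector $\zeta$ is not nearly constant.** Let $\omega=\max\zeta-\min\zeta$. By (2), a step $hu_i$ from any point changes $\hat F_{\hat S}$ by $O(\omega)$. Choose $k\in S\setminus\{i\}$. From each point $y+h(mu_i+m'u_k)$ with $0\le m,m'\le3$, the same step therefore changes $F_S$ by $O(\omega+\chi)$. Apply Lemma B.2 to $M$, with the multiplier equal to $z$ at $i$ and to $1$ elsewhere. This gives $z-1\lesssim\omega+\chi$. Hence $1\lesssim\omega$ when $C_0$ is large.

**Step 3. Matching the experts.** Let $\tau(i)$ maximize $\zeta$. Apply (4) with $j=\tau(i)$ and with $l$ a minimizer. Both scalar factors are at least $\omega$, so
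$$\|\hat E_{\tau(i)}-E_i\|\lesssim\chi .$$
By Assumption 1, every $j\ne\tau(i)$ then has $\|\hat E_j-E_i\|\ge1/(2Q)$.

Let $j,l\ne\tau(i)$ be distinct, with $\zeta_l\le\zeta_j$. Then $z\zeta_j-\zeta_l\ge h/2$, so (4) gives $|\zeta_j-\zeta_l|\lesssim\chi$. Thus every $j\ne\tau(i)$ has $\zeta_j$ within $O(\chi)$ of $\min\zeta$, and so $\zeta_{\tau(i)}-\zeta_j\ge\omega/2$. Applying (4) with such a $j$ and with $l=\tau(i)$ gives $|\zeta_{\tau(i)}-z\zeta_j|\lesssim\chi$. Taking logarithms and dividing by $h$, we obtain
$$\langle\hat w_j-\hat w_l,u_i\rangle=\mathbf 1_{\{j=\tau(i)\}}-\mathbf 1_{\{l=\tau(i)\}}+O(\chi)\qquad(j,l\in\hat S). \tag{5}$$

The map $\tau$ is injective because the $E_i$ are separated. Steps 1–3 use only the directions $u_i$ and $\hat u_j$, so they also apply with the two layers exchanged. Hence $|S|=|\hat S|$, and $\tau$ is a bijection.

**Step 4. The gating vectors.** Fix $i\ne k$, and take $g,g^\perp$ from (1) with $j=\tau(i)$ and $l=\tau(k)$. By (5), $\langle g,u_m\rangle=O(\chi)$ for all $m\in S$.

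By construction, $\langle w_m,g^\perp\rangle$ is the same for all $m\in S$. So $F_S$ is constant along $g^\perp$. Suppose $g^\perp\ne0$, and let $v=g^\perp/|g^\perp|$. From each point $y+h(m\hat u_j+m'\hat u_l)$ with $0\le m,m'\le3$, a step $hv$ changes $\hat F_{\hat S}$ by at most $2\chi$. Lemma B.2 for $\hat M$ gives $\langle\hat w_j-\hat w_l,v\rangle=O(\chi)$. Since $\langle w_i-w_k,v\rangle=0$, we get $|\langle g,g^\perp\rangle|\lesssim\chi|g^\perp|\lesssim\chi|g|$. This also holds if $g^\perp=0$. Therefore
$$|g|^2=\langle g,g^\perp\rangle+\sum_{m\in S}\langle w_m,g\rangle\langle g,u_m\rangle\lesssim\chi|g|,$$
and so $|g|\lesssim\chi$.

**Step 5. The biases.** Identify $\hat S$ with $S$ through $\tau$. Let $c$ and $\hat c$ be the two weight vectors at $y$, and now put $\zeta=\hat c/c$.

At $y'=y+h(mu_i+m'u_k)$ we have $F_S(y')=M(c')$, with $c'$ on the $(i,k)$-grid at $c$. By (5), the weights of the second layer at $y'$ are proportional to $\zeta c'$, up to factors $e^{O(\chi)}$. Its experts are within $O(\chi)$ of the $E_m$. Hence $\|M(\zeta c')-M(c')\|\lesssim\chi$, and Lemma B.2 gives $|\zeta_i-\zeta_k|\lesssim\chi$. Since the entries of $\zeta$ are at least $Q^{-3}$,
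$$\langle g,y\rangle+(\hat b_i-b_i)-(\hat b_k-b_k)=\log\zeta_i-\log\zeta_k=O(\chi).$$
Finally, $|\langle g,y\rangle|\le2Q^2|g|\lesssim\chi$. Together with Step 4, this gives $|\delta_i-\delta_k|\lesssim\chi$. ∎

## C PROOF OF THEOREM 3.1

The proof has five steps:

1. Remove a small set of atypical tokens.
2. Move each remaining token into the interior of a routing region of both layers, distorting the measure by a factor of at most two.
3. Apply Proposition B.3 there, obtaining one matching.
4. Show that one translation serves almost all tokens.
5. Bound the half of the discrepancy that belongs to $\hat\theta$.

**Step 1. Typical tokens.** For each pair $i<k$ in $[n]$, choose a $K$-set $S$ containing both, and let $v_{ik}=u_{S,i}+\frac34u_{S,k}$. Let $\mathcal D$ consist of these vectors and of all the lists $\mathcal U(S,\hat S)$, including the lists obtained by exchanging the layers. Then $|\mathcal D|\le N^{C\kappa}$.

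Choose $R=C\sqrt{\kappa\log(N/\eta)}$ so that $2|\mathcal D|e^{-R^2/2}\le\eta$ and $N^2e^{-R^2/4}\le\eta$. Let $\sigma=C\Lambda\sqrt{\log(\kappa/\eta)}$ be the bound from Lemma A.2. Let $\Omega$ be the set of $x$ at which both spreads are at most $\sigma$ and $|\langle x,v\rangle|\le R|v|$ for all $v\in\mathcal D$. Then $\mathbb P(\Omega^c)\le3\eta$.

Take $Q=\max(10,\Lambda,\kappa,R,e^\sigma)$. It suffices to prove $\operatorname{dist}\lesssim\eta$, because $Q^C\eta$ has the form stated in the theorem. Lemma A.1 gives $\varepsilon_0\lesssim\eta$.

**Step 2. Transport.** Define the margin
$$m_S(x)=\min_{i\in S}s_i(x)-\max_{k\notin S}s_k(x),$$
with $m_{[n]}=+\infty$. For $S\ne[n]$, it is $2Q$-Lipschitz. By Assumption 4, it increases at rate at least $\frac12$ along $u_S=\sum_{i\in S}u_{S,i}$, and $|u_S|\le Q^2$. For $x\in\Omega$, define in turn
$$S=T(x),\qquad y_1=x+Q^{-4}u_S,\qquad\hat S=\hat T(y_1),\qquad y=y_1+Q^{-8}\hat u_{\hat S}.$$
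Then $m_S(y)\ge\frac12Q^{-4}-2Q^{-5}$ and $\hat m_{\hat S}(y)\ge\frac12Q^{-8}$. A test displacement changes a margin by at most $18Q^{-10}$, which is smaller than both bounds. Hence
$$T(y+\xi)=S,\qquad\hat T(y+\xi)=\hat S\qquad(\xi\in\Xi(S,\hat S)). \tag{6}$$

List each $\Xi(S,\hat S)$ as $\xi_1=0,\xi_2,\dots,\xi_J$, with repetitions if needed, so that $J\lesssim1$ is common to all pairs. Put $\Psi_r(x)=y+\xi_r$. By (6), the point $\Psi_r(x)$ determines $S$ and $\hat S$, and hence $x$. So $\Psi_r$ is an injective piecewise translation on $\Omega$.

The displacement $\Psi_r(x)-x$ is a sum of multiples of vectors in $\mathcal D$, of total length at most $2Q^{-2}$. Its inner product with $x$ is therefore at most $2/Q$ in absolute value, and so $\varphi(x)\le2\varphi(\Psi_r(x))$. Consequently, for every measurable $G\ge0$,
$$\mathbb E\big[\mathbf 1_\Omega(x)\,G(\Psi_r(x))\big]\le2\,\mathbb EG(x). \tag{7}$$

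Both spreads at $y$ are at most $\sigma+1$. So all selected weights at $y$ are at least $e^{-\sigma-1}/\kappa\ge Q^{-3}$. Also $|\langle y,v\rangle|\le2Q^2$ for $v\in\mathcal U(S,\hat S)$. By (6), Proposition B.3 applies at $y$ whenever
$$\chi(x)=\max_r\|F(\Psi_r(x))-\hat F(\Psi_r(x))\|$$
is at most $Q^{-C_0}$. By (7),
$$\mathbb E[\mathbf 1_\Omega\,\chi]\le2J\varepsilon_0\lesssim\eta. \tag{8}$$

**Step 3. One matching.** If $K\ne\hat K$, Proposition B.3 forces $\chi>Q^{-C_0}$ on $\Omega$. Then (8) and $\mathbb P(\Omega^c)\le3\eta$ give $1\lesssim\eta$, and we are done. Assume from now on that $K=\hat K$.

Define $\tau(i)=j$ when $\|\hat E_j-E_i\|<1/(2\Lambda)$. By Assumption 1, this is a matching. For $C_0$ large, every bijection produced by Proposition B.3 is a restriction of $\tau$. Define $\delta_i$ as in that proposition when $i$ is matched, and put $\delta_i=0$ otherwise. Then $|\delta_i|\le4\Lambda$.

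If all elements of $S$ are matched, put
$$\rho(S)=\min\Big\{1,\ \max_{i\in S}\|\hat E_{\tau(i)}-E_i\|+\max_{i,k\in S}|\delta_i-\delta_k|\Big\}.$$
Otherwise put $\rho(S)=1$. On $\Omega$ we have $\rho(T(x))\lesssim\chi(x)$. This follows from Proposition B.3 when $\chi\le Q^{-C_0}$, and is trivial otherwise. By (8),
$$\mathbb E\,\rho(T(x))\lesssim\eta. \tag{9}$$

**Step 4. One translation.** Let $\iota(x)$ be the index of the largest score, and let $\gamma=\mathbb E\,\delta_{\iota(x)}$. Let $\Gamma_{ik}$ be the set on which $s_i=s_k$ and no other score is larger. By (G3),
$$\mathbb E|\delta_{\iota(x)}-\gamma|\le C\sum_{i<k}|\delta_i-\delta_k|\int_{\Gamma_{ik}}\varphi. \tag{10}$$
We claim that
$$\int_{\Gamma_{ik}}\varphi\lesssim\mathbb P\big(i,k\in T(x)\big)+e^{-R^2/4}. \tag{11}$$

Write $v=v_{ik}$. Along $v$, up to a common rate, $s_i$ grows at rate $1$, $s_k$ at rate $\frac34$, and every other score at rate at most $\frac12$. So for $x\in\Gamma_{ik}$ and $t>0$, the two largest scores at $x+tv$ are $s_i$ and $s_k$. Since $K\ge2$, both experts are selected there.

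The map $(x,t)\mapsto x+tv$ is injective on $\Gamma_{ik}\times(0,Q^{-4})$. Its Jacobian is $1/(4|w_i-w_k|)\ge1/(8Q)$. If $|\langle x,v\rangle|\le R|v|$, then $\varphi(x)\le2\varphi(x+tv)$. So this part of $\Gamma_{ik}$ contributes at most $16Q^5\,\mathbb P(i,k\in T(x))$.

For the remaining part, let $r$ be the distance from the origin to the hyperplane $\{s_i=s_k\}$. On this hyperplane, $\varphi$ is $e^{-r^2/2}/\sqrt{2\pi}$ times a Gaussian probability density. Under that density, $\langle x,v\rangle/|v|$ has variance at most $1$ and mean at most $r$ in absolute value. The contribution is therefore at most
$$\tfrac2{\sqrt{2\pi}}\exp\big(-\tfrac12r^2-\tfrac12(R-r)_+^2\big)\le e^{-R^2/4}.$$
This proves (11).

For $i,k\in S$ we have $|\delta_i-\delta_k|\le8\Lambda\rho(S)$. Inserting (11) into (10) and using (9) gives
$$\mathbb E|\delta_{\iota(x)}-\gamma|\lesssim\kappa^2\,\mathbb E\rho(T(x))+N^2e^{-R^2/4}\lesssim\eta .$$
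For $i\in T(x)$ we have $d_i\lesssim\rho(T(x))+|\delta_{\iota(x)}-\gamma|$. Hence
$$\mathbb E\max_{i\in T(x)}d_i\lesssim\eta. \tag{12}$$

**Step 5. The second layer.** Repeat Step 2 with the layers exchanged. This gives a map $\hat\Psi_1$ satisfying (7), with $\hat T(\hat\Psi_1(x))=\hat T(x)$, and an error $\hat\chi$ satisfying (8). If $x\in\Omega$ and $\hat\chi(x)\le Q^{-C_0}$, Proposition B.3 gives $\hat T(x)=\tau\big(T(\hat\Psi_1(x))\big)$. So, on $\Omega$,
$$\max_{j\in\hat T(x)}\hat d_j\le Q^{C_0}\hat\chi(x)+\max_{i\in T(\hat\Psi_1(x))}d_i .$$
By (7), (8), (12) and $\mathbb P(\Omega^c)\le3\eta$, the left side has expectation $O(\eta)$. Thus $\operatorname{dist}\lesssim\eta$. ∎

## D PROOF OF THEOREM 3.3

Since $\operatorname{dist}\le\frac14$, we have $K=\hat K$. Write $e_S=\max_{i\in S}d_i$ and $\hat e_{\hat S}=\max_{j\in\hat S}\hat d_j$. Choose $\tau,\gamma$ with $\mathbb E[e_{T(x)}+\hat e_{\hat T(x)}]\le2\eta^2$.

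Let $\Omega'$ be the set on which $|\langle x,v\rangle|\le R|v|$ for all vectors $v$ of the form $u_{S,i}$, $\hat u_{\hat S,j}$ or $\hat w_{\tau(i)}-w_i-\gamma_w$. With $R=C\sqrt{\kappa\log(N/\eta)}$, we have $\mathbb P(\Omega'^c)\le\eta^2$. Now take $Q=\max(10,\Lambda,\kappa,R)$.

**Step 1. Small margins are rare.** For $t\ge0$, let $B=\{x\in\Omega':T(x)=S,\ m_S(x)\le t\}$. For $x\in B$ and $0<r\le Q^{-4}$, the point $x+ru_S$ has selected set $S$, and $\varphi(x)\le2\varphi(x+ru_S)$. The margin grows at rate at least $\frac12$ along $u_S$. So each point is reached in this way only for $r$ in an interval of length at most $2t$. Integrating over $r$ gives
$$\mathbb P(B)\le4Q^4t\;\mathbb P(T(x)=S). \tag{13}$$
The same holds for $\hat\theta$.

**Step 2. The selected sets usually agree.** For $x\in\Omega'$ and $d_i<1$,
$$|\hat s_{\tau(i)}(x)-s_i(x)-\langle\gamma_w,x\rangle-\gamma_b|\le Qd_i. \tag{14}$$
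Write $T=T(x)$ and $\hat T=\hat T(x)$. Suppose that $x\in\Omega'$, that $e_T,\hat e_{\hat T}<1$, and that $\hat T\ne\tau(T)$. Choose $i\in T$ with $\tau(i)\notin\hat T$, and $k\notin T$ with $\tau(k)\in\hat T$. By (14),
$$m_T+\hat m_{\hat T}\le(s_i-s_k)+(\hat s_{\tau(k)}-\hat s_{\tau(i)})\le Q(e_T+\hat e_{\hat T}).$$
So $m_T\le Qe_T$ or $\hat m_{\hat T}\le Q\hat e_{\hat T}$. Summing (13) over $S$ with $t=Qe_S$, and likewise for $\hat\theta$, shows that this has probability $O(\eta^2)$. Also, $e_T=1$ or $\hat e_{\hat T}=1$ has probability at most $2\eta^2$.

**Step 3. Conclusion.** Outside a set of probability $O(\eta^2)$, we have $\hat T=\tau(T)$, and (14) holds for all $i\in T$. There the two weight vectors differ by $O(e_T)$ in $\ell^1$, so $\|F(x)-\hat F(x)\|\lesssim e_T$. Everywhere, $\|F(x)-\hat F(x)\|\le2\Lambda$. Hence $\varepsilon_0^2\lesssim\mathbb Ee_T^2+\eta^2\lesssim\eta^2$. Lemma A.1 gives $\|f-\hat f\|\lesssim\eta$. ∎

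## E PROOF OF PROPOSITION 3.4

**(a)** Let $n=K=2$, $w_1=e_1$, $w_2=0$ and $b_1=b_2=0$. Let $E_1=\mathbf 1$ be the all-ones vector and $E_2=0$. Let $\mathrm{sig}$ be the logistic function and $\beta=L/\sqrt D$. Define $\hat\theta$ by changing $b_1$ to $\beta$ and adding
$$g(x)=\big(\mathrm{sig}(x_1)-\mathrm{sig}(x_1+\beta)\big)\mathbf 1$$
to both experts. Both layers compute $\mathrm{sig}(x_1)\mathbf 1$. The map $g$ is $L$-Lipschitz with $\|g\|\le\frac14$. Assumption 4 holds with the vectors $\pm e_1$. So both layers are $(2,L)$-regular.

Under the identity matching, one of the two bias errors is at least $\beta/2$. Under any other matching, some cost in each layer equals $1$. Hence $\operatorname{dist}\ge\beta$.

**(b)** Add $\varepsilon\mathbf 1$ to both experts of the layer $\theta$ in (a). The output changes by $\varepsilon\mathbf 1$, and every cost is at least $\varepsilon$.

**(c)** Choose a unit vector $a\in\mathbb R^n$ with $\sum_ia_it_i^m=0$ for $0\le m\le n-2$. Give both layers the stated gates and zero biases. Take the constant experts $E_i=\sqrt D\,e_i$ and $\hat E_i=E_i+a_i\sqrt D\,e_{n+1}$. By Taylor's theorem,
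$$\frac{|f(x)-\hat f(x)|}{\sqrt D}=\frac{|\sum_ia_ie^{t_ix_1}|}{\sum_ie^{t_ix_1}}\le\frac{|x_1|^{n-1}e^{2|x_1|}}{(n-1)!}.$$
By Cauchy–Schwarz, the $L^2$ norm of the right side is at most $C(4n)^{(n-1)/2}/(n-1)!\le(C/n)^{(n-1)/2}$.

The identity matching has a cost of at least $\max_i|a_i|\ge n^{-1/2}$. Every other matching has a cost equal to $1$. ∎
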